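# Learning Nash Equilibria without Monotonicity: Optimal Dimension-Free Exponents for Smooth Strongly Convex Games with Kernel Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decision-dependent game, the data seen by each agent respond to the actions of all agents. Zhu, Fang and Yang learn the Nash equilibrium under two structural hypotheses: the game is strongly monotone, and the mean response lies in a reproducing kernel Hilbert space (RKHS). We show that sample efficiency does not require the first.

Suppose that the losses are known and smooth, and that each agent's expected loss is smooth and strongly convex in its own action. If the second differences of the feature map have order $\nu\in[0,2)$, a centralized online algorithm reaches expected Nash gap $\mathcal O(T^{-1/(4-\nu)})$ after $T$ deployments. For $\nu=2$ the rate is $\mathcal O(T^{-1/2}\log^2T)$. The constants are polynomial in the dimension.

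We prove a matching lower bound for Matérn kernels of smoothness $\nu\in(0,2)$, provided that the agents other than the largest control at least eight coordinates. For smoother Matérn kernels, the best exponent valid in all dimensions is $1/2$, and it becomes $1/4$ if strong convexity is weakened to convexity. The results bound the number of samples, not the computation.

## 1 Introduction

When competing platforms change their prices, customers move between them, so the data of each platform depend on the decisions of all. Narang et al. (2022) formalized this as a decision-dependent game, extending performative prediction (Perdomo et al., 2020). Zhu, Fang and Yang (2023) made the model nonparametric by placing the mean response in an RKHS. Their algorithm, `OPGD`, estimates the response by online kernel regression and passes its derivative to projected gradient descent. It converges in strongly monotone games.

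Strong monotonicity limits how much the agents may affect one another. For $n$ similar agents, the sufficient condition in their Proposition 4.5 requires the curvature to exceed a multiple of $\sqrt n$ times the strength of the response. An equilibrium exists under far less, namely continuity and convexity of each loss in the agent's own action (Rosen, 1965). We ask how many deployments are needed to learn one when monotonicity is dropped.

Two facts suggest a curse of dimensionality: (i) equilibria of convex games are general Brouwer fixed points, whose query complexity is exponential in the dimension, and (ii) the rate for estimating a response everywhere deteriorates with the dimension. We show that the kernel hypothesis overcomes both. Our algorithm, Multiscale Equilibrium Probing (`MEP`), computes an equilibrium of its current model and tests the model by unilateral deviations from that point. If the point is far from being a true equilibrium, the test reduces the expected RKHS error of the model. That error is bounded at the start, so this cannot happen often.

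### 1.1 Major Contributions

Our upper bound covers every continuous kernel, general convex action sets, losses that are nonlinear in the data, and unknown noise of finite variance. It assumes smooth losses, together with smoothness and convexity in each agent's own action. It needs neither monotonicity nor eigenvalue decay.

We also prove lower bounds against all adaptive algorithms. Let $D$ be the number of coordinates not controlled by the largest agent, and put $q=\lfloor D/2\rfloor$. The table gives the orders of the expected Nash gap on the cube.

| Loss in own action | Response class | Upper bound | Lower bound ($D\ge8$) |
|---|---|---|---|
| smooth, strongly convex | Matérn, $0<\nu<2$ | $T^{-\frac1{4-\nu}}$ | $T^{-\frac1{4-\nu}}$ |
| smooth, strongly convex | Matérn, $\nu>2$ | $T^{-\frac12}\log^2T$ | $T^{-\frac12-\frac{\nu-2}{2\nu+2q}}$ |
| smooth, convex | Matérn, $\nu>2$ | $T^{-\frac14}\log T$ | $T^{-\frac14-\frac{\nu}{4\nu+4q}}$ |
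| smooth, strongly convex | Hölder, $s\ge2$ | not studied | $T^{-\frac{2s-2}{2s+q}}$ |

The first row is the exact minimax rate. For example, it is $T^{-2/5}$ for the Matérn-$3/2$ kernel with nine or more scalar agents. The next two rows identify the best exponents valid in all dimensions. The last row shows that smoothness cannot replace the kernel hypothesis: for every Hölder order, the exponent tends to zero as $D$ grows.

### 1.2 Related Work

**Decision-dependent games.** The Nash learning guarantees of Narang et al. (2022), Zhu et al. (2023) and Wood et al. (2024) assume strong monotonicity. The kernel rate of Zhu et al. is $T^{-(\beta-\alpha)/(\beta-\alpha+2)}$ in squared distance, where $\beta\le2$ and $\alpha$ are source and embedding parameters. In smooth strongly monotone games, Ba et al. (2021) attain $\widetilde{\mathcal O}(T^{-1/2})$ without any model.

**Learning in general games.** Gaussian process methods (Tay et al., 2023; Han et al., 2024) need no convexity, but their guarantees involve the information gain $\gamma_T$. For Matérn kernels, a bound of order $\sqrt{\gamma_T/T}$ has exponent $\nu/(2\nu+d)$, where $d$ is the joint dimension. Without convexity this is unavoidable even for one agent (Scarlett et al., 2017). Our exponent for strongly convex games is larger for all $\nu>0$ and $d\ge2$.

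Foster et al. (2023) reduce equilibrium learning to online estimation and bound the decision-estimation coefficient of concave games. Our exponent $1/4$ in the upper bound is foreseeable from their framework. The faster rates under strong convexity and the lower bounds are the main new results.

**Sources of the techniques.** Combining fixed points with online learning goes back to calibration and defensive forecasting (Kakade and Foster, 2008; Vovk et al., 2005). We use the potential argument of Cesa-Bianchi et al. (1996) and a telescoping over scales like that of multilevel Monte Carlo (Giles, 2008).

Hirsch et al. (1989) and Chen and Teng (2007) hide Brouwer fixed points at the ends of paths. Our random path with a clock comes from lower bounds for local search (Aaronson, 2006; Zhang, 2009). Comparing two instances through a third that has both of their solutions adapts the critical block sensitivity argument of Göös and Pitassi (2018).

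**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf e_j$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $\mathrm{proj}$ for metric projection. The space $\mathcal W^k$ consists of the restrictions to $[0,1]^d$ of the $L^2$ Sobolev space of order $k$ on $\mathbb R^d$, with the quotient norm. The Hölder space of order $s$ is $C^s$.

## 2 Preliminaries and Problem Formulation

Agent $i\in[n]$ chooses $x_i$ in a compact convex set $\mathcal X_i\subset\mathbb R^{d_i}$ with nonempty interior. After a translation, $\mathcal X_i$ contains the centered ball of radius $r\le1$ and lies in the centered ball of radius $R\ge1$. Put $\mathcal X=\prod_i\mathcal X_i$ and $d=\sum_id_i$. The expected losses and their individual gradients are

$$\mathcal L_i(x)=\mathbb E_{z_i\sim\mathcal D_i(x)}\,\ell_i(x,z_i),\qquad H(x)=(\nabla_i\mathcal L_i(x))_{i\in[n]}.$$

Equilibria need not be unique, so we measure accuracy by the incentive to deviate.

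**Definition 2.1. (Nash gap).** For $x\in\mathcal X$,

$$\mathrm{Gap}(x)=\sum_{i=1}^n\Big(\mathcal L_i(x)-\min_{y_i\in\mathcal X_i}\mathcal L_i(y_i,x_{-i})\Big).$$

We use the response model of Zhu et al. (2023).

**Assumption 2.2. (Response model).** Deploying $x$ reveals $z_i=f_i(x)+\epsilon_i\in\mathbb R^p$ for every $i$. The vector $(\epsilon_i)_{i\in[n]}$ is drawn afresh from a fixed law, with $\mathbb E\epsilon_i=0$ and $\mathbb E\|\epsilon_i\|^2\le\sigma^2$. The losses $\ell_i$ are known. The responses $f_i$ and the noise law are unknown.

An algorithm makes at most $T$ deployments, chosen adaptively and possibly at random, and returns $\widehat x\in\mathcal X$.

### 2.1 What Breaks without Monotonicity?

Gradient steps need not approach an equilibrium, and successive equilibria of an estimated game may jump across $\mathcal X$. The estimate must therefore be accurate along a sequence of points that depends on the estimate itself.

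Online regression offers such a guarantee. Its average squared error is about the feature norm times the noise level, divided by $\sqrt T$. For a smooth kernel, a difference quotient at scale $h$ has feature norm of order $1$, noise of order $1/h$ and bias of order $h$. This suggests the error $h^2+1/(h\sqrt T)$, which is at best $T^{-1/3}$.

We regress instead on the *change* in the quotient between the scales $2h$ and $h$. Its noise is still of order $1/h$, but its feature norm is of order $h$, and the two factors cancel.

## 3 The `MEP` Algorithm

### 3.1 Multiscale Probes

Let $\mathcal H$ be an RKHS on $\mathcal X$ with a continuous feature map $x\mapsto\phi_x$. For a coordinate $j\in[d]$, let $i=i(j)$ be the agent who controls it. For $l\ge0$ and a function $g$ on $\mathcal X$, define

$$x^\pm_{j,l}=\big((1-2^{-l})x_i\pm2^{-l}r\mathbf e_j,\ x_{-i}\big),\qquad \Delta_{j,l}g(x)=\frac{2^l}{2r}\big(g(x^+_{j,l})-g(x^-_{j,l})\big).$$

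Both points lie in $\mathcal X$ by convexity. Fix a finest level $l_*$ and put $h=2^{-l_*}$. The *probes* are

$$\Lambda_{j,-1}g(x)=\tfrac12\big(g(x^+_{j,l_*})+g(x^-_{j,l_*})\big),\qquad \Lambda_{j,0}=\Delta_{j,0},\qquad \Lambda_{j,l}=\Delta_{j,l}-\Delta_{j,l-1}\quad(1\le l\le l_*).$$

Each probe uses at most four points, and $\sum_{l\ge0}\Lambda_{j,l}=\Delta_{j,l_*}$. Its feature is $\psi_{j,l}(x)=\Lambda_{j,l}\phi(x)\in\mathcal H$. Thus $\Lambda_{j,l}g(x)=\langle g,\psi_{j,l}(x)\rangle_{\mathcal H}$, coordinatewise for $g\in\mathcal H^p$.

### 3.2 Learning at the Estimated Equilibrium

The inputs are a radius $B$, and probabilities $\pi_l$ and step sizes $\eta_l$ for $-1\le l\le l_*$. Let $N=\lfloor T/5\rfloor$. First deploy $x=0$ for $N$ rounds, obtaining $z_i^1,\dots,z_i^N$ with mean $\bar z_i$, and set

$$\widehat\ell_i(x,v)=\frac1N\sum_{k=1}^N\ell_i(x,v+z_i^k-\bar z_i).$$

Start from $f_i^1=0$. For $t\in[N]$, perform two updates.

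**(i) (Equilibrium update).** Define a vector field with coordinates

$$\widehat H^t_j(x)=\Delta_{j,l_*}\big[\widehat\ell_i(\cdot,f_i^t(\cdot))\big](x),\qquad i=i(j),$$

and choose $x^t\in\mathcal X$ such that

$$\langle\widehat H^t(x^t),y-x^t\rangle\ge0\quad\text{for all }y\in\mathcal X.\tag{3.1}$$

The field is continuous, so Brouwer's theorem applied to $x\mapsto\mathrm{proj}_{\mathcal X}(x-\widehat H^t(x))$ gives a solution. We take the lexicographically smallest one. The estimated game need not be convex.

**(ii) (Model update).** Draw $j$ uniformly from $[d]$ and, independently, $l\sim\pi$. Deploy the points of the probe $\Lambda_{j,l}$ at $x^t$. Let $Z^t$ be the probe evaluated on the observations of agent $i=i(j)$, and set

$$f_i^{t+1}=\mathrm{proj}_{\{\|g\|_{\mathcal H^p}\le B\}}\Big(f_i^t-\eta_l\big(\Lambda_{j,l}f_i^t(x^t)-Z^t\big)\otimes\psi_{j,l}(x^t)\Big).\tag{3.2}$$

The other models are unchanged.

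The output $\widehat x$ is drawn uniformly from $x^1,\dots,x^N$. At most $5N\le T$ deployments are used.

**Comparison with Zhu et al. (2023).** `OPGD` samples joint actions from a fixed distribution and makes the model accurate everywhere. `MEP` samples unilateral deviations from the current candidate and needs accuracy only there. It replaces the gradient step by (3.1), which is computationally much harder.

## 4 Theoretical Results

We make three further assumptions.

**Assumption 4.1. (Smooth losses).** Each $\ell_i$ has an $M$-Lipschitz gradient on $\mathcal X\times\mathbb R^p$, and $\|\nabla\ell_i(0,0)\|\le M$.

**Assumption 4.2. (Regularity in the own action).** For all $i$ and $x_{-i}$, the function $\mathcal L_i(\cdot,x_{-i})$ has an $L$-Lipschitz gradient and is $\tau$-strongly convex, where $\tau\ge0$.

**Assumption 4.3. (Kernel of order $\nu$).** We have $\|f_i\|_{\mathcal H^p}\le B$ for all $i$. The feature map is continuous, and for some $\kappa>0$ and $\nu\in[0,2]$,

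$$\|\phi_x\|_{\mathcal H}\le\kappa,\qquad\|\phi_{x+2v}-2\phi_{x+v}+\phi_x\|_{\mathcal H}\le\kappa\|v\|^\nu\quad\text{whenever }x,\ x+2v\in\mathcal X.$$

Assumption 4.1 is stronger than the moment conditions of Zhu et al. (2023), but holds for the losses in their experiments. Assumption 4.2 follows from their monotonicity and smoothness assumptions, and it does not restrict the interaction between agents.

Every continuous kernel has order $0$, and a Lipschitz feature map has order $1$. In particular, their Assumptions 4.13–4.15 with $\alpha\le\beta$ imply our Assumption 4.3 with $\nu=1$ for the power kernel $K^\alpha$.

**Example 4.4. (Stationary kernels).** If the kernel has spectral probability measure $\mu$, the squared norm of the second difference is $\int|e^{\mathrm i\langle\omega,v\rangle}-1|^4\,d\mu(\omega)$. Hence the Gaussian kernel has order $2$.

The Matérn kernel of smoothness $\nu>0$ has spectral density proportional to $(1+\|\omega\|^2)^{-\nu-d/2}$. Its RKHS on the cube is $\mathcal W^{\nu+d/2}$, with an equivalent norm. Taking the marginal along $v$ bounds the integral by

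$$C_\nu\int_{\mathbb R}\min\{16,s^4\|v\|^4\}(1+s^2)^{-\nu-1/2}\,ds.$$

So this kernel has order $\min\{\nu,2\}$ if $\nu\ne2$, and every order below $2$ if $\nu=2$. In each case $\kappa$ does not depend on $d$.

### 4.1 Convergence Rate without Monotonicity

Set $a=2\kappa R^2/r$ and $l_*=\lceil(\log_2N)/(8-2\nu)\rceil$. Let $w_{-1}=1$, let $w_l=2^{l(1-\nu/2)}$ for $l\ge0$, and put $S=\sum_{l=0}^{l_*}w_l$. We run `MEP` with

$$\pi_{-1}=\frac12,\qquad\pi_l=\frac{w_l}{2S}\quad(l\ge0),\qquad\eta_l=\frac1{a^2w_l^2\sqrt N}\quad(l\ge-1).\tag{4.1}$$

**Theorem 4.5. (Convergence without monotonicity).** Let Assumptions 2.2 and 4.1–4.3 hold, and let $T\ge5$. Put $\varrho_T=T^{-1/(4-\nu)}$ if $\nu<2$, and $\varrho_T=T^{-1/2}\log^2T$ if $\nu=2$. Then

$$\mathbb E\,\mathrm{Gap}(\widehat x)\le\frac{C\varrho_T}{\tau}\quad\text{if }\tau>0,\qquad\mathbb E\,\mathrm{Gap}(\widehat x)\le C\sqrt{\varrho_T}\quad\text{if }\tau=0.$$

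For fixed $\nu$, the constant $C$ is bounded by a polynomial in $d,p,B,\kappa,\sigma,L,M,R$ and $1/r$.

*Sketch of the Proof.* We pass from the error of the model to the error of the gradient, and then to the gap. Write $\theta_i^t=f_i^t-f_i$ and

$$\mathcal E^t=\sum_{j=1}^d\Big(S^2\|\Lambda_{j,-1}\theta^t_{i(j)}(x^t)\|^2+\|\Delta_{j,l_*}\theta^t_{i(j)}(x^t)\|^2\Big).$$

The following lemmas hold under the assumptions of the theorem.

**Lemma 4.6. (Error along the iterates).**

$$\frac1N\sum_{t=1}^N\mathbb E\,\mathcal E^t\le2d\Big(na^2B^2+\frac{\sigma^2}{r^2}\Big)\frac{S^2}{\sqrt N}.$$

**Lemma 4.7. (Gradient error).** For every $t$,

$$\mathbb E\|\widehat H^t(x^t)-H(x^t)\|^2\le C\big(h^2+S^2/\sqrt N+\mathbb E\,\mathcal E^t\big).$$

**Lemma 4.8. (From gradients to the gap).** Suppose $x\in\mathcal X$ and $\langle g,y-x\rangle\ge-\iota$ for all $y\in\mathcal X$. Then $\mathrm{Gap}(x)\le\iota+2R\sqrt n\,\|g-H(x)\|$. If $\tau>0$, then also $\mathrm{Gap}(x)\le\iota+\|g-H(x)\|^2/(2\tau)$.

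The choice of $l_*$ balances $h^2$ against $S^2/\sqrt N$. Appendix A gives the complete proof. □

Lemmas 4.6 and 4.7 use neither convexity nor (3.1). Solving (3.1) only up to $\iota$ therefore adds $\iota$ to the bound. Taking $p=1$ and $\ell_i=z_i$ covers games in which the payoffs themselves lie in an RKHS and are observed with additive noise.

When $\tau>0$, the theorem gives $T^{-1/4}$ for every continuous kernel. It gives $T^{-1/3}$ under the kernel assumptions of Zhu et al., however small $\beta-\alpha$ is. For twice continuously differentiable feature maps it gives $T^{-1/2}\log^2T$.

### 4.2 Minimax Lower Bounds

Take $\mathcal X_i=[0,1]^{d_i}$, $p=\sigma=1$ and $L=M=L_0$, where $L_0$ is a sufficiently large constant depending on $d$. For a normed function class $\mathscr F$, define

$$\mathcal R_T(\mathscr F,\tau)=\inf_{\text{algorithms}}\ \sup_{\text{games}}\ \mathbb E\,\mathrm{Gap}(\widehat x).$$

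The supremum is over games that satisfy Assumptions 2.2, 4.1 and 4.2 and have $\|f_i\|_{\mathscr F}\le1$ for all $i$.

**Theorem 4.9. (Lower bounds).** Suppose $D=d-\max_id_i\ge8$, and let $q=\lfloor D/2\rfloor$. The following hold for all $T\ge1$, with $c>0$ depending only on $d$ and the smoothness.

(a) For $0<\nu\le2$, $\ \mathcal R_T(\mathcal W^{\nu+d/2},\tfrac12)\ge cT^{-\frac1{4-\nu}}$.

(b) For $\nu>2$, $\ \mathcal R_T(\mathcal W^{\nu+d/2},\tfrac12)\ge cT^{-\frac12-\frac{\nu-2}{2\nu+2q}}$.

(c) For $\nu>0$, $\ \mathcal R_T(\mathcal W^{\nu+d/2},0)\ge cT^{-\frac14-\frac\nu{4\nu+4q}}$.

(d) For $s\ge2$, $\ \mathcal R_T(C^s,\tfrac12)\ge cT^{-\frac{2s-2}{2s+q}}$.

The bounds hold even if the noise is known to be standard Gaussian and $H$ is $L_0$-Lipschitz in the joint action.

*Sketch of the Proof.* For (a), a function in the Sobolev ball can carry about $h^{2\nu-4}$ bumps of width $h$ and height $h^2$. Reading one bump costs about $h^{-4}$ deployments. We place the bumps along a random path, so that every point with gap below $ch^2$ lies at its end. Finding the end then costs $h^{2\nu-8}$ deployments. Appendix B gives the complete proof. □

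Combining the two theorems with Example 4.4, and letting $D$ grow in (b) and (c), gives the following.

**Corollary 4.10. (Optimal exponents).** If $0<\nu<2$ and $D\ge8$, then

$$\mathcal R_T(\mathcal W^{\nu+d/2},\tfrac12)=\Theta\big(T^{-1/(4-\nu)}\big).$$

For every $\nu>0$, the supremum of the exponents $e$ such that $\mathcal R_T(\mathcal W^{\nu+d/2},\frac12)=\mathcal O(T^{-e})$ for each choice of $n,d_1,\dots,d_n$ equals $1/(4-\min\{\nu,2\})$. For $\tau=0$ and $\nu\ge2$, the corresponding supremum is $1/4$.

## 5 Conclusion and Discussion

With kernel responses and smooth losses, smoothness and strong convexity in each agent's own action suffice to learn a Nash equilibrium with a dimension-free exponent. For Matérn kernels, the best such exponent is $1/(4-\min\{\nu,2\})$.

`MEP` is centralized, and its guarantee does not count the losses incurred by the probes. We make no claim of computational efficiency: computing equilibria of convex games is PPAD-complete even when the game is known (Papadimitriou et al., 2023). We also do not determine the exact rate in a fixed dimension when $\nu>2$ or $D<8$.

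## A Proof of Theorem 4.5

In this appendix, $C$ denotes constants with the polynomial dependence stated in the theorem.

### A.1 Proof of Lemma 4.6

**Size of the probes.** For $l\ge1$, put $v^\pm=x^\pm_{j,l}-x$. Then $\|v^\pm\|\le2R\,2^{-l}$ and $x^\pm_{j,l-1}=x+2v^\pm$. Writing $\Phi(v)=\phi_{x+2v}-2\phi_{x+v}+\phi_x$, we have

$$\psi_{j,l}(x)=\frac{2^l}{4r}\big(\Phi(v^-)-\Phi(v^+)\big).$$

Assumption 4.3 gives $\|\psi_{j,l}(x)\|_{\mathcal H}\le a2^{l(1-\nu)}$. For $l\in\{-1,0\}$, the norm is at most $\kappa/r\le a$.

Let $\xi=Z^t-\Lambda_{j,l}f_i(x^t)$. Given the past and $(j,l)$, it has mean zero. Its second moment is at most $\sigma^2$ times the sum of the squared coefficients of the probe. This is at most $\sigma^24^l/r^2$ for $l\ge0$, and at most $\sigma^2$ for $l=-1$. Hence, for every $l$,

$$\|\psi_{j,l}\|_{\mathcal H}\le aw_l,\qquad\|\psi_{j,l}\|^2_{\mathcal H}\,\mathbb E\|\xi\|^2\le a^2\sigma^2w_l^4/r^2.\tag{A.1}$$

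**One step.** The projection in (3.2) does not increase the distance to $f_i$. By (4.1) and (A.1), $\eta_l\|\psi_{j,l}\|_{\mathcal H}^2\le1$. Put $b=\Lambda_{j,l}\theta_i^t(x^t)$. Given the past and $(j,l)$,

$$\begin{aligned}
\mathbb E\|\theta_i^{t+1}\|^2_{\mathcal H^p}&\le\|\theta_i^t\|^2_{\mathcal H^p}-2\eta_l\|b\|^2+\eta_l^2\|\psi_{j,l}\|^2_{\mathcal H}\big(\|b\|^2+\mathbb E\|\xi\|^2\big)\\
&\le\|\theta_i^t\|^2_{\mathcal H^p}-\eta_l\|b\|^2+\frac{\sigma^2}{a^2r^2N}.
\end{aligned}\tag{A.2}$$

**Summing over scales.** By telescoping and the Cauchy–Schwarz inequality,

$$\|\Delta_{j,l_*}\theta(x)\|^2\le S\sum_{l=0}^{l_*}w_l^{-1}\|\Lambda_{j,l}\theta(x)\|^2.$$

Together with (4.1), this yields

$$\frac1d\sum_{j=1}^d\sum_{l=-1}^{l_*}\pi_l\eta_l\|\Lambda_{j,l}\theta^t_{i(j)}(x^t)\|^2\ge\frac{\mathcal E^t}{2da^2S^2\sqrt N}.$$

The potential $\sum_i\|\theta_i^t\|^2_{\mathcal H^p}$ is nonnegative and initially at most $nB^2$. Averaging (A.2) over $(j,l)$ and summing over $t$ gives

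$$\frac{\sum_t\mathbb E\,\mathcal E^t}{2da^2S^2\sqrt N}\le nB^2+\frac{\sigma^2}{a^2r^2},$$

which is the claim. □

### A.2 Proof of Lemma 4.7

Put $\bar\ell_i(x,v)=\mathbb E\,\ell_i(x,v+\epsilon_i)$, so that $\mathcal L_i(x)=\bar\ell_i(x,f_i(x))$. The convex set $\Omega=\mathcal X\times\{\|v\|\le\kappa B\}$ contains the graphs of $f_i$ and $f_i^t$. It lies in the centered ball of radius $\rho=R\sqrt n+\kappa B$. On $\Omega$, the gradient $\nabla\bar\ell_i$ is $M$-Lipschitz and has norm at most $G=M(1+\rho+\sigma)$.

**Error from the noise law.** Let $\Xi=\max_i\sup_\Omega\|\nabla\widehat\ell_i-\nabla\bar\ell_i\|$. Fix $i$, and let $\epsilon_i^k$ be the noise in the initial deployments, with mean $\bar\epsilon_i$. The functions $g_k(x,v)=\nabla\ell_i(x,v+\epsilon_i^k)$ are i.i.d. with mean $\nabla\bar\ell_i$. There are three contributions to $\Xi$.

- The average of the $g_k$ is within $M\|\bar\epsilon_i\|$ of $\nabla\widehat\ell_i$, and $\mathbb E\|\bar\epsilon_i\|^2\le\sigma^2/N$.
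- The average of the $g_k(0,0)$ has variance at most $M^2\sigma^2/N$.
- The increments $g_k-g_k(0,0)$ are $M$-Lipschitz and bounded by $M\rho$ on $\Omega$. Apply Hoeffding's inequality to each coordinate on a $(\rho/N)$-net with at most $(3N)^{d+p}$ points. The expected squared uniform deviation of their average is at most $C\log(3N)/N$.

Summing over $i$ gives $\mathbb E\,\Xi^2\le C\log(3N)/N\le C/\sqrt N$.

**Error from the model.** Fix $j$, and abbreviate $i=i(j)$, $x=x^t$, $x^\pm=x^\pm_{j,l_*}$, $\Delta=\Delta_{j,l_*}$ and $\theta=\theta_i^t$. For a function $g$, let $\omega_g:[0,1]\to\Omega$ be the segment from $(x^-,g(x^-))$ to $(x^+,g(x^+))$. For any continuously differentiable $\ell$,

$$\Delta[\ell(\cdot,g(\cdot))](x)=\int_0^1\big\langle\nabla\ell(\omega_g(s)),(\mathbf e_j,\Delta g(x))\big\rangle\,ds.$$

Apply this to $(\widehat\ell_i,f_i^t)$ and to $(\bar\ell_i,f_i)$, and subtract:

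$$|\widehat H_j^t(x)-\Delta\mathcal L_i(x)|\le\Big(\Xi+M\max_\pm\|\theta(x^\pm)\|\Big)\big(1+\|\Delta f_i^t(x)\|\big)+G\|\Delta\theta(x)\|.$$

By (A.1), $\|\Delta f_i^t(x)\|\le aBS$. Also $\theta(x^\pm)=\Lambda_{j,-1}\theta(x)\pm rh\,\Delta\theta(x)$ and $1\le S\le2/h$. The right side is therefore at most

$$C\big(S\,\Xi+S\|\Lambda_{j,-1}\theta(x)\|+\|\Delta\theta(x)\|\big).$$

**Bias.** The quotient $\Delta\mathcal L_i(x)$ is the average of $\partial_j\mathcal L_i$ over the segment $[x^-,x^+]$. Points of this segment differ from $x$ only in the action of agent $i$, by at most $2Rh$. Hence $|\Delta\mathcal L_i(x)-H_j(x)|\le2LRh$.

Square these bounds, sum over $j$ and take expectations. □

### A.3 Proof of Lemma 4.8

Let $y_i$ be a best response to $x_{-i}$, and put $y=(y_i)_{i\in[n]}$. Assumption 4.2 gives

$$\mathrm{Gap}(x)\le\langle H(x),x-y\rangle-\frac\tau2\|x-y\|^2\le\iota+\|g-H(x)\|\,\|x-y\|-\frac\tau2\|x-y\|^2.$$

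The first claim follows from $\|x-y\|\le2R\sqrt n$, and the second by maximizing over $\|x-y\|$. □

### A.4 Completion of the Proof

Lemmas 4.6 and 4.7 give

$$\frac1N\sum_{t=1}^N\mathbb E\|\widehat H^t(x^t)-H(x^t)\|^2\le C\big(h^2+S^2/\sqrt N\big).$$

We have $\frac12N^{-1/(8-2\nu)}\le h\le N^{-1/(8-2\nu)}$. If $\nu<2$, summing a geometric series gives $S\le C_\nu h^{\nu/2-1}$, and both terms are $\mathcal O(N^{-1/(4-\nu)})$. If $\nu=2$, then $S=l_*+1=\mathcal O(\log T)$. In either case the right side is at most $C\varrho_T$.

By (3.1), Lemma 4.8 applies at $x^t$ with $g=\widehat H^t(x^t)$ and $\iota=0$. Averaging over $t$, with Jensen's inequality when $\tau=0$, proves the theorem. □

## B Proof of Theorem 4.9

In this appendix, $c$ and $C$ denote positive constants depending only on $d$ and the smoothness. We take an integer $m\ge2$ and write $h=1/m$. The letter $N$ now denotes the length of a path.

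### B.1 From Flows to Vector Fields

Divide $\mathcal Q=[0,m]^D$ into closed unit cells $Q_v=v+[0,1]^D$, where $v\in\{0,\dots,m-1\}^D$. Two cells are adjacent if they share a facet.

A *flow* is an antisymmetric function $J(v',v)\in\{-2,\dots,2\}$ on adjacent pairs. The *charge* of $Q_v$ is $1_{\{v=0\}}+\sum_{v'}J(v',v)$. The cell $Q_v$ is *active* if $v=0$ or if $J$ is nonzero across one of its facets. For the unit flow along a simple path from $0$, only the last cell has nonzero charge.

The *residual* of a field $F$ at $y\in\mathcal Q$ is $y-\mathrm{proj}_{\mathcal Q}(y-F(y))$.

**Lemma B.1.** To each flow $J$ one can assign a smooth field $F_J:\mathbb R^D\to\mathbb R^D$ with the following properties.

(i) The field and its derivatives are bounded by constants depending only on $D$ and the order of the derivative.

(ii) The value $F_J(y)$ depends only on the flow across the facets of cells within $\ell_\infty$ distance $3/4$ of $y$. It equals $\mathbf 1$ if none of these cells is active.

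(iii) On every cell of zero charge, the residual has norm at least $c$.

*Proof.* **A base field.** On $\mathcal Q$, define

$$F^0(y)=(1-\lambda)(y-\mathbf 1/4)+\lambda\mathbf 1,\qquad\lambda=\min\{1,(2\|y\|_\infty-1)_+\}.$$

If $y_j=\|y\|_\infty\ge1/2$, then $F_j^0(y)\ge1/4$, and the $j$-th coordinate of the residual is at least $1/4$. If $\|y\|_\infty\le1/2$, both the field and its residual equal $y-\mathbf 1/4$.

Thus the residual has norm at least $1/4$ on $\partial\mathcal Q$. The only zero of $F^0$ is $\mathbf 1/4$, and the degree of $F^0$ on $\partial Q_v$ is $1_{\{v=0\}}$. Moreover, $F^0=\mathbf 1$ on every cell other than $Q_0$, and hence on every shared facet.

**Inserting the flow.** Keep $F^0$ on $\partial\mathcal Q$. On the facet shared by $Q_{v'}$ and $Q_v$, replace it by a continuous map into $\mathbb R^D\setminus\{0\}$ that equals $\mathbf 1$ on the relative boundary. Choose this map to have degree $J(v',v)$, when the facet is oriented as part of $\partial Q_v$ and its relative boundary is collapsed to a point. Use the constant map if $J(v',v)=0$.

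Degrees add, so the degree on $\partial Q_v$ is now the charge of $Q_v$. By Hopf's theorem, a continuous map from the boundary of a $D$-cube into $\mathbb R^D\setminus\{0\}$ has a nowhere vanishing continuous extension to the cube if its degree is zero (M. W. Hirsch, 1976, Chapter 5). Use such an extension on each cell of zero charge, taking the constant one on inactive cells. On the other cells use any continuous extension.

Make each choice once per local pattern of flow values, up to translation, treating $Q_0$ separately. The number of patterns depends only on $D$. The resulting field $\widetilde F$ therefore has a bound and a modulus of continuity depending only on $D$, and $\|\widetilde F\|_\infty\ge c$ at every point of a cell of zero charge.

By uniform continuity, the residual has norm at least $1/8$ within a fixed distance $\rho_0$ of $\partial\mathcal Q$. Elsewhere its norm is at least $\min\{\rho_0,\|\widetilde F(y)\|_\infty\}$. So $\widetilde F$ satisfies (iii).

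**Smoothing.** Extend the field to $\mathbb R^D$ by

$$\mathbf 1+\big(1-2\,\mathrm{dist}_\infty(y,\mathcal Q)\big)_+\big(\widetilde F(\mathrm{proj}_{\mathcal Q}y)-\mathbf 1\big),$$

and convolve with a fixed mollifier of radius at most $1/4$. This gives (i) and (ii). The residual is $1$-Lipschitz in the value of the field, so (iii) persists if the radius is small enough. □

### B.2 From Vector Fields to Games

Let agent $1$ have the largest dimension, and write $y=x_{-1}\in[0,1]^D$. For $i\ge2$, let $E_i:\mathbb R^{d_i}\to\mathbb R^{d_1}$ pad a vector with zeros. Define

$$u(x)=2n\big(x_1-\tfrac34\mathbf 1\big)+\sum_{i\ge2}E_ix_i,\qquad\ell_i(x,z_i)=\tfrac12\|u(x)\|^2+z_i\quad(i\in[n]).$$

For each $y$ there is exactly one $x_1$ with $u(x)=0$, and it lies in $[1/4,3/4]^{d_1}$. The noises are independent standard Gaussians.

Fix a smooth compactly supported function $\zeta$ on $\mathbb R^{d_1}$ with $\zeta(0)=1$. Let $F_{J,i}$ be the block of $F_J$ that belongs to agent $i$. For an amplitude $\delta>0$, set $f_1^J=0$, and for $i\ge2$ set

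$$f_i^J(x)=\delta\langle\mathbf 1,x_i\rangle+\delta h\,\Gamma_i\Big(\frac{u(x)}h,\frac yh\Big),\qquad\Gamma_i(\tilde u,\tilde y)=\zeta(\tilde u)\big\langle E_i(F_{J,i}(\tilde y)-\mathbf 1),\tilde u\big\rangle.$$

**Lemma B.2.** There is $c_0\in(0,1]$ such that the following hold whenever $\delta\le c_0h$.

(i) The game satisfies Assumptions 4.1 and 4.2 with $\tau=1/2$ and $L=M=L_0$, and $H$ is $L_0$-Lipschitz.

(ii) If at most $CN$ cells are active, then

$$\|f_i^J\|_{\mathcal W^{\nu+d/2}}\le C\delta\big(1+h^{1-\nu}\sqrt N\big),\qquad\|f_i^J\|_{C^s}\le C\delta h^{1-s}.$$

(iii) If $y/h$ lies in a cell of zero charge, then $\mathrm{Gap}(x)\ge c\delta^2$.

*Proof.* (i) The Hessian of $\frac12\|u\|^2$ in the own action is $4n^2I$ for agent $1$ and $I$ for the others. By Lemma B.1(i), the full Hessian of $f_i^J$ has norm at most $C\delta/h$, which is at most $1/2$ for small $c_0$. All the required Lipschitz constants are therefore bounded by some $L_1\ge1$ depending only on $d$. We take $L_0\ge L_1$, large enough also to bound $\nabla\ell_i$ on the cube.

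(ii) By Lemma B.1, $\Gamma_i$ has bounded derivatives and support of volume at most $CN$. The affine map $x\mapsto(u(x),y)$ is invertible. For each integer $k\ge0$, the Sobolev norm of order $k$ of $\Gamma_i(u/h,y/h)$ on $\mathbb R^d$ is thus at most $Ch^{d/2-k}\sqrt N$. Interpolation extends this to real $k$, and we take $k=\nu+d/2$. The $C^s$ norm of the same function is at most $Ch^{-s}$. The linear term contributes at most $C\delta$ to either norm on the cube.

(iii) Put $g=x-\mathrm{proj}_{\mathcal X}(x-H(x))$. The projection inequality gives $\langle\nabla_i\mathcal L_i(x),g_i\rangle\ge\|g_i\|^2$. The feasible deviation $x_i-g_i/L_1$ therefore gains at least $\|g_i\|^2/(2L_1)$. Hence $\|g\|^2\le2L_1\mathrm{Gap}(x)$.

Let $x^\circ$ have the same $y$ and satisfy $u(x^\circ)=0$. Agent $1$ gains $\frac12\|u(x)\|^2$ by moving to $x_1^\circ$, so $\|x-x^\circ\|^2\le\mathrm{Gap}(x)$. Since $E_i^\top E_i=I$, differentiating at $u=0$ gives $H_{-1}(x^\circ)=\delta F_J(y/h)$. As $H$ is Lipschitz,

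$$\big\|y-\mathrm{proj}_{[0,1]^D}\big(y-\delta F_J(y/h)\big)\big\|\le C\sqrt{\mathrm{Gap}(x)}.$$

The $j$-th coordinate on the left has absolute value $\min\{\delta|(F_J)_j|,hb_j\}$, where $b_j$ is the distance from $y/h$ to the face of $\mathcal Q$ toward which that coordinate moves. Since $\delta\le h$, this is at least $\delta\min\{|(F_J)_j|,b_j\}$. So the left side is at least $\delta$ times the norm of the residual of $F_J$ at $y/h$. Now apply Lemma B.1(iii). □

### B.3 The End of a Random Path Is Hard to Find

**Lemma B.3.** Let $1\le N<m^q$, $\delta\le c_0h$ and $T\delta^2h^2\le c_1N$, where $c_1>0$ is a sufficiently small constant. For every algorithm there is a flow $J$ with at most $CN$ active cells whose game satisfies $\mathbb E\,\mathrm{Gap}(\widehat x)\ge c\delta^2$.

*Proof.* **The path.** Use the first $q$ coordinates as a clock and the next $q$ for a random walk. If $D$ is odd, the last coordinate stays at $0$.

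Fix a simple path $X_0=0,X_1,\dots,X_N$ in the grid $\{0,\dots,m-1\}^q$. Let $Y_0=0,Y_1,\dots,Y_N$ be a walk in the same grid with independent coordinates. Each coordinate attempts the steps $+1$ and $-1$ with probability $1/4$ each and otherwise stays. Steps that leave the grid are rejected.

In stage $k\in[N]$, move from $(X_{k-1},Y_{k-1})$ to $(X_k,Y_{k-1})$, and then to $(X_k,Y_k)$ one coordinate at a time, in a fixed order. This is a simple path with at most $(q+1)N$ edges. Let $J$ be its unit flow.

Each coordinate of $Y$ is the image of a lazy walk on $\mathbb Z$ under the folding that identifies $b$ with $b+2m$ and with $-1-b$. The $k$-step law on $\mathbb Z$ is unimodal, with maximum $\binom{2k}k4^{-k}\le(k+1)^{-1/2}$. A residue class modulo $2m$ therefore has mass at most $1/(2m)+2(k+1)^{-1/2}$. So every $k$-step transition probability of $Y$ is at most

$$\big(1/m+4(k+1)^{-1/2}\big)^q.\tag{B.1}$$

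**A fork.** Draw $U$ uniformly from $\{0,\dots,N-1\}$, independently of $Y$. Let $Y'$ agree with $Y$ up to time $U$ and use fresh steps afterwards. Let $J'$ be the flow of $Y'$. The pair $(Y,Y')$ is exchangeable given $U$.

Call the stages after $U$ the *tail* of a path. Let $J''$ be the sum of the unit flows along the common initial part and both tails. This is a flow with values in $\{-2,\dots,2\}$. It differs from $J$ only along the tail of $J'$, and from $J'$ only along the tail of $J$.

The tail of $J'$ can visit a cell $(X_k,b)$ only if $U\le k$ and $\|Y'_k-b\|_\infty\le1$. By (B.1), every cell $v$ satisfies

$$\mathbb P(\text{the tail of }J'\text{ visits }v\mid Y)\le\frac{3^q}N\sum_{k=0}^N\Big(\frac1m+\frac4{\sqrt{k+1}}\Big)^q\le\frac CN,\tag{B.2}$$

because $N<m^q$ and $q\ge3$. The last step of $Y'$ is always fresh, so the two paths end in different cells with probability at least $1-(3/4)^q\ge1/2$.

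**Information.** Let $P_J$ be the law of the transcript and the output in the game built from $J$. The quantity $\sum_i|f_i^J(x)-f_i^{J''}(x)|^2$ is at most $C\delta^2h^2$. By Lemma B.1(ii), it vanishes unless the tail of $J'$ visits one of at most $3^D$ cells determined by $x$.

Writing $x^{(t)}$ for the deployed points, the chain rule for relative entropy gives

$$\mathrm{KL}(P_J\,\|\,P_{J''})=\frac12\,\mathbb E_{P_J}\sum_{t}\sum_i\big|f_i^J(x^{(t)})-f_i^{J''}(x^{(t)})\big|^2.$$

The law $P_J$ depends only on $Y$. Averaging over the fork and using (B.2), we obtain

$$\mathbb E\,\mathrm{KL}(P_J\,\|\,P_{J''})\le CT\delta^2h^2/N\le Cc_1.$$

By symmetry, the same bound holds with $J'$ in place of $J$. For small $c_1$, the triangle, Pinsker and Jensen inequalities give $\mathbb E\,\mathrm{TV}(P_J,P_{J'})\le1/4$.

**Conclusion.** Let $\mathrm{err}(J)$ be the probability under $P_J$ that the output has gap at least $c\delta^2$, with $c$ from Lemma B.2(iii). If the gap is smaller, then $\widehat y/h$ lies in no cell other than the last cell of the path. For two paths with different last cells, these two sets of outputs are disjoint. Hence

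$$\mathbb E[\mathrm{err}(J)+\mathrm{err}(J')]\ge\mathbb P(Y_N\ne Y_N')-\mathbb E\,\mathrm{TV}(P_J,P_{J'})\ge\tfrac14.$$

Some realization of $J$ therefore has $\mathrm{err}(J)\ge1/8$. □

### B.4 Completion of the Proof

Let $\gamma>0$ be a sufficiently small constant, and choose the parameters as follows.

| Part | $m$ | $N$ | $\delta$ |
|---|---|---|---|
| (a) | $\lceil T^{1/(8-2\nu)}\rceil+1$ | $\lfloor m^{4-2\nu}\rfloor$ | $\gamma h$ |
| (b) | $\lceil T^{1/(2\nu+2q)}\rceil+1$ | $m^q-1$ | $\gamma h^{\nu-1+q/2}$ |
| (d) | $\lceil T^{1/(2s+q)}\rceil+1$ | $m^q-1$ | $\gamma h^{s-1}$ |

In each row, $1\le N<m^q$. In (a) this uses $\nu>0$ and $q\ge4$. Also $\delta\le\gamma h$ and $T\delta^2h^2\le2\gamma^2N$. By Lemma B.2(ii), the relevant norm of each response is at most $C\gamma\le1$. Lemma B.3 gives the lower bound $c\delta^2$, which is the rate claimed in (a), (b) and (d).

For (c), take $m$ and $N$ as in (b), put $\delta=c_0h$, and let $\mu=\gamma h^{\nu-2+q/2}$. Since $q\ge4$, we have $\mu\le\gamma$. Use the losses $\ell_i=z_i$ and the responses $\mu(\frac12\|u\|^2+f_i^J)$, whose Sobolev norms are at most $C\gamma\le1$.

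The expected losses are $\mu$ times those of Section B.2. The game is therefore smooth and convex, its gaps are multiplied by $\mu$, and the bound on the relative entropy in Lemma B.3 is multiplied by $\mu^2$. Since $T\mu^2\delta^2h^2\le2\gamma^2N$, the proof of that lemma gives

$$\mathbb E\,\mathrm{Gap}(\widehat x)\ge c\mu\delta^2\ge c\,h^{\nu+q/2}\ge c\,T^{-\frac14-\frac\nu{4\nu+4q}}.\qquad\square$$
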